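\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\Id}{\mathrm I}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Sample-Optimal Quantum State Tomography in\\ Matrix Multiplication Time}
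\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a state on $\C^d$ of rank at most $r$ can be learned to trace norm error $\varepsilon$ from the optimal number $n=O(dr/\varepsilon^2)$ of samples by a circuit of depth $\polylog(n)$ and size
$$\tO\left(n\,r^{w-2}\right),$$
for every fixed $w$ larger than the matrix multiplication exponent $\omega<2.372$. Both bounds include the classical postprocessing. Joint measurements therefore save a polynomial factor in gates, as well as in samples, over every single-sample protocol. Without a rank promise, the size is $\tO(d^2/\varepsilon^2+d^w/\varepsilon)$. This is optimal up to logarithmic factors when $\varepsilon\le d^{2-w}$. At constant $\varepsilon$, any smaller exponent would carry over to the approximate multiplication of unitary matrices.

Our circuits use no Schur transform. They arrange the samples into a few symmetric subsets by weak measurement and feedback on auxiliary labels. On such subsets, applying one unitary to every sample amounts to a single matrix product. The feedback is an instance of the same task in a smaller dimension, and the exponent of the resulting recursion converges to that of matrix multiplication.
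\end{abstract}

\tableofcontents

\section{Introduction}

The number of samples needed for quantum state tomography is now well understood. Learning a state on $\C^d$ of rank at most $r$ to small trace norm error $\varepsilon$ takes $\Theta(dr/\varepsilon^2)$ samples \cite{OW,HHJWY,SSW}. Nayak and Zhou \cite{NZ} showed that this number is multiplied by $\Theta(\max\{1,r/\sqrt t\})$ when at most $t$ samples are measured jointly. An optimal protocol must therefore process order $r^2$ samples together.

Much less is known about the computation that such a measurement requires. Pelecanos, Spilecki, Tang, and Wright \cite{PSTW} gave the first sample-optimal protocol whose gate count is polynomial in the number of samples. It passes through the Schur transform, and the gates spent there outnumber the samples saved. Pure states can be learned in nearly linear time \cite{GGHSS}, whereas time-optimal tomography of mixed states is an open problem \cite{Sen}. Computational efficiency is also among the questions left in \cite{NZ}. One might suspect that joint measurements only exchange one resource for another.

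We show that they reduce both. Let $\omega$ be the exponent of matrix multiplication. The size of a circuit is its number of one- and two-qubit operations, including those used for classical computation. The notation $\tO$ hides polylogarithmic factors whose degree may depend on the constant $w$ below.

\begin{theorem}[Fast sample-optimal tomography]\label{thm:main}
Fix $w>\omega$. For all $d\ge2$, $1\le r\le d$, and $0<\varepsilon\le1$, there is a circuit acting on $n=O(dr/\varepsilon^2)$ samples with the following guarantee. For every state $\rho$ on $\C^d$ of rank at most $r$, it outputs a matrix $B$ with $d$ rows and $\tO(r)$ columns such that $\widehat\rho\coloneqq BB^\dagger/\Tr(BB^\dagger)$ satisfies
\[
 \mathbb P\left[\norm{\widehat\rho-\rho}_1\le\varepsilon\right]\ge\frac23 .
\]
The circuit has depth $\polylog(n)$ and size $\tO(n\,r^{w-2})$. For $r=d$, it can output all entries of $\widehat\rho$ in depth $\polylog(n)$ and size
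\begin{equation}\label{eq:full}
 \tO\left(\frac{d^2}{\varepsilon^2}+\frac{d^w}{\varepsilon}\right).
\end{equation}
\end{theorem}

We may take $w=2.372$ \cite{ADVXXZ}, so the size is always $\tO(n^{1.186})$. The recently announced bound $\omega\le9/4$ \cite{OAIomega} would lower this to $n^{9/8+o(1)}$, and $\omega=2$ would give $n^{1+o(1)}$. For a state of $q$ qubits, the depth is polynomial in $q$ and $\log(1/\varepsilon)$.

Every sample that is used costs at least one operation. Hence \eqref{eq:full} is optimal up to logarithmic factors whenever $\varepsilon\le d^{2-w}$. For the same reason, the lower bound of \cite{NZ} forces every adaptive single-sample protocol to perform $\Omega(dr^2/\varepsilon^2)$ operations. Theorem~\ref{thm:main} beats all such protocols by a factor $r^{3-w}$, up to logarithms.

At constant accuracy, the next theorem explains why matrix multiplication appears.

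\begin{theorem}[Tomography multiplies matrices]\label{thm:converse}
Suppose a circuit of size $T$ learns every state on $\C^{2d}$ to trace norm error $\varepsilon$ with probability $2/3$ and outputs the entries of its estimate. Then a quantum circuit of size $\tO(T+d^2)$, given the entries of two $d\times d$ unitary matrices $U_1,U_2$, outputs with probability at least $0.6$ a matrix $M$ with
$\norm{M-U_1U_2}_1\le\varepsilon\norm{U_1U_2}_1$.
\end{theorem}

Thus, at constant accuracy, the exponent of tomography lies between those of approximate and exact matrix multiplication. We know of no classical or quantum algorithm for the former with exponent below $\omega$, but we do not prove that the two exponents agree.

The main ingredient of Theorem~\ref{thm:main} is a circuit that applies one unitary to many registers. The unitary is part of the input and may be in superposition.

\begin{theorem}[Coherent mass production]\label{thm:mass}
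Fix $w>\omega$. Let $d,n\ge1$, $0<\delta<1/2$, and $1/n\le\eta\le\pi$. There is a circuit of depth $\polylog(dn/\delta)$ and size
$\bigl(n+(\eta n+d^2)d^{w-2}\bigr)\polylog(dn/\delta)$
that implements
\begin{equation}\label{eq:mass}
 |H\rangle\otimes\psi\otimes|0\rangle\longmapsto
 |H\rangle\otimes(\ee^{\ii H})^{\otimes n}\psi\otimes|0\rangle
\end{equation}
with operator norm error at most $\delta$. Here $\psi\in(\C^d)^{\otimes n}$ is arbitrary, and $H$ ranges over Hermitian matrices with $\norm H_\op\le\eta$ whose entries have $\polylog(dn/\delta)$ bits.
\end{theorem}

\subsection*{Related work}

Table~\ref{tab:prior} compares Theorem~\ref{thm:main} with earlier bounds. To our knowledge, no earlier protocol learns a general state to constant accuracy with $o(d^3)$ gates, whatever its number of samples.

\begin{table}[ht]
\centering\small
\caption{Sample and gate complexity of tomography for small trace norm error $\varepsilon$.}\label{tab:prior}
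\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Measurements & Samples $n$ & Gates & Gates for $r=d$, constant $\varepsilon$\\
\midrule
Single-sample \cite{CHLLS,NZ} & $\Omega(dr^2/\varepsilon^2)$ & $\Omega(n)$ & $\Omega(d^3)$\\
Joint \cite{PSTW} & $O(dr/\varepsilon^2)$ & $\poly(n)$ & $\poly(d)$\\
Joint, Theorem~\ref{thm:main} & $O(dr/\varepsilon^2)$ & $\tO(n\,r^{0.372})$ & $\tO(d^{2.372})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Circuits for joint measurements.}
The protocol of \cite{PSTW} applies the random purification channel of Tang, Wright, and Zhandry \cite{TWZ} and then learns a pure state. It also gives an infidelity guarantee, which we do not address. For the closely related Fourier transform over the symmetric group on $n$ letters, the best bound we know is $\tO(n^{5/2})$ gates \cite{QFT}. Yoshida, Okigami, Posta, and Grinko \cite{YOPG} implement the optimal pure state measurement using the quantum Hermite transform of Jain et al.\ \cite{JISBJ}. We use that transform for a similar purpose, together with the symmetrization circuit of Liu, Childs, and Gottesman \cite{LCG}.

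\paragraph{Gaussian measurements.}
The measurement of \cite{NZ} returns a matrix $G$ with few columns and estimates $\rho$ from $GG^\dagger$. Our starting point is to keep such a matrix in a quantum register and compute with it. We also take three tools from \cite{NZ}: an antisymmetrizer inequality, a Gaussian density truncated in operator norm, and the blockwise analysis of $GG^\dagger$. Measuring noncommuting observables with Gaussian pointers goes back to Arthurs and Kelly \cite{AK}, and Sinha \cite{Sinha} couples pointers to many samples for shadow tomography. Our analysis of the pointer measurement is a leave-one-out stability argument in the spirit of \cite{BE}.

\paragraph{Mass production and unitary synthesis.}
Kretschmer \cite{Kre} proved mass production theorems for quantum states and unitaries. Sun \cite{Sun} implements $U^{\otimes n}$ with $\tO(d^2+dn)$ gates, which is $\tO(d^3)$ at the value $n=d^2$ relevant here. Nehoran, Slote, and Yuen \cite{NSY} implement any single unitary in depth $\polylog(d)$ with $\poly(d)$ ancillas. Recent work synthesizes unitaries with $\polylog(d)$ queries to a Boolean oracle \cite{OAIsynth,LQ}. Batching those queries offers another route to amortized circuits once the oracle has been tabulated, and we make no claim about the best bound obtainable that way. In our application $U$ depends on a quantum register, so any tabulation would count toward both size and depth. Theorem~\ref{thm:mass} includes all such work and does not use these results.

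\subsection*{Organization}

Section~\ref{sec:overview} outlines the argument, and Section~\ref{sec:prelim} fixes the circuit model. Theorems~\ref{thm:mass}, \ref{thm:main}, and~\ref{thm:converse} are proven in Sections~\ref{sec:mass}, \ref{sec:tomo}, and~\ref{sec:converse}. Open questions appear in Section~\ref{sec:discussion}, and Appendix~\ref{app:precision} treats finite precision.

\section{Proof overview}\label{sec:overview}

Throughout the paper, fix $v$ with $\omega<v<w$.

\subsection{Mass production}

Call a set of samples a \emph{bunch} if the joint state vector is unchanged by permuting them. A vector with $J$ bunches can be rewritten as a wavefunction of a matrix $G\in\C^{d\times J}$. In this representation $U^{\otimes n}$ is the change of variables $G\mapsto UG$. If the bunches have size about $K$, fast matrix multiplication performs it with about $d^{v-1}/K$ gates per sample.

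The input consists of $n$ bunches of size one. We enlarge them by a circuit that only permutes the samples, under quantum control. Such a circuit commutes with $U^{\otimes n}$, so it can be undone afterwards.

Take $m$ bunches of size about $k$, label each sample by its bunch, and superpose all arrangements of the labelled samples. We may now apply any common unitary to the labels and measure them. The samples with equal labels again form bunches. If $m$ is a large constant multiple of $k$ and the bunches are drawn from a large pool, the Young diagram of the label state typically has at most $m/2$ rows. Informally, half of the labels are unused in some unknown basis. A weak measurement followed by a feedback rotation finds enough of this basis to make the new bunch sizes unequal by a constant fraction. A concave potential then shows that polylogarithmically many rounds leave few bunches.

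The measurement and the feedback each apply one unitary to many labels. This is the original task in dimension $m=O(K)$. Up to logarithms, the number $c(d)$ of gates per sample therefore obeys
\[
 c(d)\lesssim c(O(K))+d^{v-1}/K .
\]
An exponent $\beta$ for $c$ improves to $\beta(v-1)/(1+\beta)$, and the iterates tend to $v-2$.

\subsection{The tomography protocol}

For large rank, we apply $\ee^{-\ii X}$ to every sample, with the Hermitian matrix $X$ in a Gaussian superposition, and measure the conjugate variable. A short stability argument shows that this is sample optimal. It takes one call to Theorem~\ref{thm:mass}.

For small rank, $d^2$ pointer coordinates are too many. We instead form $O(r\log n)$ bunches, which needs labels of dimension only $O(r)$, and measure $G$. The outcome obeys moment bounds of the same form as the Gaussian measurement of \cite{NZ}.

\section{Preliminaries}\label{sec:prelim}

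\subsection{Circuits}

Circuits consist of one- and two-qubit gates between arbitrary qubits, ancillas in state $|0\rangle$, and computational basis measurements. A sample occupies $\lceil\log_2d\rceil$ qubits. Let $N\ge2$ bound $d$, $n$, and the inverse of the desired error. An error is \emph{negligible} if it can be made at most $N^{-c}$ for any prescribed constant $c$. An operation has \emph{cost} $S$ if it can be implemented with negligible error in size $S\polylog N$ and depth $\polylog N$. Costs add over $\polylog N$ sequential steps.

Boolean circuits can be run reversibly, with clean workspace, at the same cost. Sorting and prefix sums on $n$ words have cost $n$, and $n$ simultaneous lookups in a table of length $L$ have cost $n+L$ \cite{Beals}. By recording the comparisons of a sorting network, we can also permute $n$ registers according to a permutation held in another register. This has cost $n$ and touches the $n$ registers only through controlled swaps.

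Multiplying an $m\times m$ by an $m\times J$ matrix, or an $m\times J$ by a $J\times m$ matrix, has cost $(m+J)m^{v-1}$. Let $H$ be an $m\times m$ Hermitian matrix of norm $\poly(N)$. Then $\ee^{\ii H}$ and the positive part $H_+$ can be computed at cost $m^v$. So can $H^{1/2}$ if $H\succeq0$, and $H^{-1}$ if $H\succeq\Id/\poly(N)$. See Appendix~\ref{app:arith}.

We use the following \emph{symmetrization circuit} \cite[Result~2]{LCG}. Consider the isometry that sends each nondecreasing list of $n$ symbols to the uniform superposition of its distinct rearrangements. It has a circuit of polylogarithmic depth on $\tO(n)$ qubits, and hence cost $n$.

\subsection{Tensor permutations and bunches}

Write $A^{[j]}$ for $A$ acting on tensor factor $j$, and $F_{ij}$ for the swap of two factors. Schur--Weyl duality gives $(\C^m)^{\otimes t}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$, where $\lambda$ ranges over Young diagrams with $t$ boxes and at most $m$ rows. Let $\cV_{\ell,t}$ be the sum of the components with at most $\ell$ rows. It contains $L^{\otimes t}$ for every subspace $L$ of dimension at most $\ell$. The content $c(\square)$ of a box is its column index minus its row index. We need three facts, of which the first two are standard \cite{FH,OV}.

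\begin{enumerate}
\item[(F1)] Adjoin a factor $\C^m$ numbered $0$. On $\C^m\otimes V_\lambda=\bigoplus_\square V_{\lambda+\square}$, the operator $\sum_{j=1}^tF_{0j}$ acts on each summand as $c(\square)$. In particular, on $\cV_{r,n}$ we have $\sum_{j\in T}F_{ij}\succeq-(r-1)$ whenever $i\notin T$.
\item[(F2)] We have $\dim V_{\lambda+\square}/\dim V_\lambda=(m+c(\square))\,p_\lambda(\square)$. The numbers $p_\lambda(\square)\coloneqq\dim S_{\lambda+\square}/((t+1)\dim S_\lambda)$ sum to one over all boxes that can be added to $\lambda$.
\item[(F3)] Let $A_S$ be the projector that antisymmetrizes the factors in $S$. Then $\sum_{|S|=q}A_S$ dominates the projector onto $\cV_{q-1,t}^\perp$ \cite[Lemma~5.4 and the proof of Lemma~5.5]{NZ}.
\end{enumerate}

Let $\nu=(\nu_1,\ldots,\nu_J)$ split the samples into consecutive intervals of these lengths. A vector, possibly entangled with other registers, is \emph{$\nu$-bunched} if every permutation within the intervals fixes it. A \emph{permutation circuit} touches the samples only through controlled swaps. It therefore commutes with $A^{\otimes n}$ and $\sum_jA^{[j]}$ for every $A$, and it preserves $\cV_{r,n}$.

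For a string $x$ with $\nu_a$ occurrences of each label $a$, let $U_x$ move bunch $a$, in order, to the positions where $x$ equals $a$. The \emph{labelling isometry} is
\[
 \cL_\nu\psi\coloneqq\binom{n}{\nu_1,\ldots,\nu_J}^{-1/2}\sum_x|x\rangle\otimes U_x\psi .
\]
Symmetrization implements it by a permutation circuit of cost $n$. If $\psi$ is $\nu$-bunched, then $\cL_\nu\psi$ is invariant under simultaneous permutations of labels and samples. Conversely, measure the labels of any such invariant vector. On outcome $x$, the remaining vector is fixed by the stabilizer of $x$. After $U_x^\dagger$, it is bunched according to the label counts of $x$.

\subsection{Real registers and matrix pointers}

A \emph{real register} has state space $L^2(\R)$. We use four operations on such registers:
\begin{enumerate}
\item[(i)] the Hermite transform $|k\rangle\mapsto\mathsf h_k$ for $k\le N$, where $\mathsf h_k$ is the $k$-th Hermite function;
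\item[(ii)] the Fourier transform, which multiplies $\mathsf h_k$ by $(-\ii)^k$;
\item[(iii)] shears $(x,y)\mapsto(x,y+Ax)$ between lists of registers, with $\norm A_\op\le\poly(N)$;
\item[(iv)] unitaries $V(x)$ on qubits that depend on the positions $x$ with Lipschitz constant $\poly(N)$.
\end{enumerate}

\begin{lemma}[Discretization]\label{lem:grid}
Consider a computation with $\poly(N)$ real registers and operations. Suppose every intermediate state $\Psi$ satisfies $\norm{x_i\Psi},\norm{\partial_i\Psi}\le\poly(N)$ for each real register $i$. Then each real register can be replaced by $O(\log N)$ qubits, holding its rounded position, with negligible error. Operations \textup{(i)} and \textup{(ii)} then have cost $1$, and \textup{(iii)} and \textup{(iv)} are evaluated at the rounded positions.
\end{lemma}

The proof is in Appendix~\ref{app:grid}. Let $(E_\alpha)$ be an orthonormal basis of the $m\times m$ Hermitian matrices. A \emph{matrix pointer} consists of $m^2$ real registers with positions $Y_\alpha$ and momenta $X_\alpha=-\ii\,\partial/\partial Y_\alpha$. Put $Y\coloneqq\sum Y_\alpha E_\alpha$ and $X\coloneqq\sum X_\alpha E_\alpha$. Given a Hermitian offset $C$, we couple the pointer to $t$ registers $\C^m$ by
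\begin{equation}\label{eq:coupling}
 W_u\coloneqq\ee^{\ii u\Tr(CX)}\,(\ee^{-\ii uX})^{\otimes t},\qquad0\le u\le1 .
\end{equation}
The first factor translates $Y$ by $-uC$, so it can be applied classically after measuring $Y$. The second consists of Fourier transforms and one call to \eqref{eq:mass}.

The generator of $W_u$ is $\sum_\alpha X_\alpha\bigl(\sum_jE_\alpha^{[j]}-\Tr(CE_\alpha)\bigr)$. Suppose the initial wavefunction has a square-integrable gradient and a finite second moment, and let $g$ be smooth with bounded gradient. Taking the commutator with the generator gives
\begin{equation}\label{eq:flow}
 \frac{\mathrm d}{\mathrm du}\av{g(Y)}_u
 =\Bigl\langle\sum_{j=1}^t\nabla g(Y)^{[j]}-\Tr\bigl(C\,\nabla g(Y)\bigr)\Bigr\rangle_u ,
\end{equation}
where $\av\cdot_u$ is the expectation after $W_u$. The coupling conserves each $X_\alpha$ and adds an operator of norm $\poly(N)$ to each $Y_\alpha$. Lemma~\ref{lem:grid} therefore applies to the Gaussian pointers used below.

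\section{From bunching to mass production}\label{sec:mass}

Call $\beta$ \emph{admissible} if, for all $d$ and $n$, the map \eqref{eq:mass} with $\norm H_\op\le\poly(N)$ has cost $(n+d^2)d^\beta$. We first implement this map on bunched vectors. We then use any admissible exponent to create bunches, and finally combine the two constructions to lower the exponent.

\subsection{Applying a unitary to bunched samples}

Let $g_1,\ldots,g_J$ be the columns of $G\in\C^{d\times J}$. The Bargmann representation \cite{Bar} of a $\nu$-bunched vector is
\begin{equation}\label{eq:bargmann}
 (\cB_\nu\psi)(G)\coloneqq
 \frac{\ee^{-\norm G_\F^2/2}}{\sqrt{\pi^{dJ}\prod_a\nu_a!}}\,
 \bigl\langle g_1^{\otimes\nu_1}\otimes\cdots\otimes g_J^{\otimes\nu_J},\psi\bigr\rangle .
\end{equation}

\begin{lemma}[Bunched samples]\label{lem:dense}
Let $\nu$ be held in a register and have $J$ parts, some of which may be zero. On $\nu$-bunched vectors, $\cB_\nu$ is an isometry into $L^2(\C^{d\times J})$ of cost $n+dJ$, and the map \eqref{eq:mass} has cost $n+(d+J)d^{v-1}$.
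\end{lemma}

\begin{proof}
The $\nu$-bunched vectors have an orthonormal basis indexed by occupation numbers $k_{ia}$, which count the samples of bunch $a$ in basis state $i$. Formula \eqref{eq:bargmann} sends this basis to the orthonormal functions
\begin{equation}\label{eq:monomials}
 \prod_{i,a}\phi_{k_{ia}}(G_{ia}),\qquad
 \phi_k(z)\coloneqq\frac{\overline z^{\,k}\ee^{-|z|^2/2}}{\sqrt{\pi k!}} .
\end{equation}
To implement it, apply $\cL_\nu$. A basis vector becomes the uniform superposition of the rearrangements of a list of pairs $(a,i)$. Reverse the symmetrization circuit to obtain the sorted list. This list and the table $(k_{ia})$ determine each other at cost $n+dJ$, so we may replace the list by the table.

For each entry $k$, prepare $\mathsf h_k(x)\mathsf h_0(y)$ by Hermite transforms. Rotate the plane by $\pi/4$ using three shears, and apply the Fourier transform to $y$. In terms of creation operators, the result is $(a_x^\dagger-\ii a_y^\dagger)^k\mathsf h_0\mathsf h_0/\sqrt{2^kk!}=\phi_k(x+\ii y)$.

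Now compute $U=\ee^{\ii H}$. Since $(\cB_\nu U^{\otimes n}\psi)(G)=(\cB_\nu\psi)(U^\dagger G)$, it suffices to perform $G\mapsto UG$. Adjoin a matrix register $G'$ with wavefunction proportional to $\ee^{-\norm{G'}_\F^2/2}$. The shears
\[
 G'\leftarrow G'+UG,\qquad G\leftarrow G-U^\dagger G',\qquad G'\leftarrow G'+UG
\]
send $(G,G')$ to $(-U^\dagger G',UG)$. The Gaussian is unitarily invariant, so we can swap the two registers and unprepare it. Finally, reverse $\cB_\nu$ and uncompute $U$.

Each shear is one matrix product. At every stage, the positions and momenta are linear combinations, with bounded coefficients, of those of a state with at most $n$ quanta. Thus Lemma~\ref{lem:grid} applies.
\end{proof}

\subsection{Unbalancing the labels}

Let $m\ge2$ be a power of two, and consider $t$ labels, each with state space $\C^m$. Put
\[
 k\coloneqq t/m,\qquad s\coloneqq C_1(m+k),\qquad f(Y)\coloneqq-\frac{s^2}4(s+Y)^{-2}.
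\]
The universal constants $C_1$ and $b$ are chosen in the proof below. The \emph{unbalancing procedure} has three steps.
\begin{enumerate}
\item Prepare a matrix pointer with the centered real Gaussian wavefunction $\varphi_0$ for which each $Y_\alpha$ has variance $256m$. Choose $u\in[0,1]$ uniformly, apply $W_u$ with offset $k\Id$, and measure $Y$.
\item Choose $P$ uniformly among the $m^2$ Pauli strings. Apply $V^{\otimes t}$, where $V\coloneqq\exp\bigl(\frac b2[P,f(Y)]\bigr)$. If $Y\succeq-3s/4$ fails, any unitary $V$ is allowed.
\item Apply to every label the same single-qubit gates, chosen to diagonalize $P$. Measure the labels, and let $n_a$ be the number of outcomes equal to $a$.
\end{enumerate}
Before the last measurement, the labels are touched only by controlled operations of the form $U^{\otimes t}$.

\begin{lemma}[Constant imbalance]\label{lem:gain}
There is a universal constant $\gamma\in(0,1)$ with the following property. If the label state $\sigma$ has weight at least $1/2$ on $\cV_{m/2,t}$, then
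\[
 \E\sum_{a=1}^m|n_a-k|\ge\gamma t .
\]
\end{lemma}

\begin{proof}
Adjoin a factor $\C^m$ numbered $0$, on which the matrices $X$ and $Y$ will act. Let $\tau\coloneqq\Tr_0/m$, and put
\[
 \Lambda\coloneqq\sum_{j=1}^tF_{0j},\qquad Z\coloneqq\Lambda-k .
\]
Then $\Tr_0(MZ)=\sum_jM^{[j]}-k\Tr M$ for every matrix $M$, and in particular $\Tr_0Z=0$. By (F1), $Z\succeq-s/2$ once $C_1\ge2$. We write $\av\cdot$ for the expectation in the initial state, with factor $0$ maximally mixed.

\paragraph{The spread of $Z$.}
Consider a component $\lambda$ with at most $m/2$ rows. Every diagram $\lambda+\square$ has at most $m$ rows, so (F1) and (F2) give
\[
 \tau\bigl((m+\Lambda)^{-1}\bigr)=\sum_\square\frac{(m+c(\square))p_\lambda(\square)}{m}\cdot\frac1{m+c(\square)}=\frac1m .
\]
Since $\tau(\Lambda)=k$, it follows that
\[
 \tau\Bigl(\frac{Z^2}{m+\Lambda}\Bigr)=\frac{(m+k)^2}m-(m+k)=\frac{k(m+k)}m .
\]
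On this component $m+\Lambda\succeq m/2$, and hence $s+Z\preceq(3s/m)(m+\Lambda)$. The other components contribute nonnegatively. Therefore
\begin{equation}\label{eq:spread}
 D\coloneqq\Bigl\langle\frac{Z^2}{s+Z}\Bigr\rangle\ge\frac12\cdot\frac{k(m+k)}{3s}=\frac k{6C_1}.
\end{equation}

\paragraph{Truncating the pointer.}
Let $\varphi$ be the normalization of $\varphi_0(Y)\min\{1,(2-8\norm Y_\op/s)_+\}$. It is even, invariant under unitary conjugation, and supported where $\norm Y_\op\le s/4$. Under $\varphi_0^2$, the norm $\norm Y_\op$ has mean $O(m)$ and Gaussian concentration with variance parameter $256m$ \cite{Ver}. Also $\norm{\nabla\varphi_0}=\sqrt m/32$, and the cutoff is $8/s$-Lipschitz. For a universal $c>0$ and all large $C_1$, we obtain
\begin{equation}\label{eq:cutoff}
 \norm{\varphi-\varphi_0}\le\ee^{-cC_1^2},\qquad
 \av{X^2}^{1/2}=\frac{\norm{\nabla\varphi}}{\sqrt m}\le\frac18 .
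\end{equation}
We analyze the procedure with $\varphi$ in place of $\varphi_0$, as in the second estimate.

The coupling keeps such a pointer in the region $Y\succeq-s/2$. Indeed, apply \eqref{eq:flow} with zero offset to $g(Y)=\chi(z^\dagger Yz)$. Here $z$ is a unit vector, and $\chi\ge0$ is smooth, nonincreasing, and zero exactly on $[-s/4,\infty)$. Since $\nabla g\preceq0$, the expectation of $g$ remains zero. Taking a countable dense set of vectors $z$ gives $Y\succeq-s/4$. The offset lowers $Y$ by at most $k\le s/4$. The same argument applies to any initial joint vector that is supported where $\norm Y_\op\le s/4$ and has a square-integrable gradient.

\paragraph{Growth of the resolvent.}
We claim that
\begin{equation}\label{eq:resolvent}
 \Delta\coloneqq\av{(s+Y)^{-1}}_1-\av{(s+Y)^{-1}}_0\ge\frac D{12s^2}.
\end{equation}
Neither side changes when $\sigma$ is conjugated by $U^{\otimes t}$. In proving the claim we may thus average over $U$ and assume that $\sigma$ is invariant. Since $Z$ commutes with every $U^{\otimes(t+1)}$,
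\[
 W_1^\dagger YW_1=Y+\overline Z,\qquad
 \overline Z\coloneqq\int_0^1\ee^{-\ii uX}Z\,\ee^{\ii uX}\dd u ,
\]
where the exponentials act on factor $0$.

Let $\Psi$ purify the initial state, and set
\[
 A\coloneqq s+Y,\qquad L\coloneqq\frac Z{6s(s+Z)},\qquad\xi\coloneqq(A^{-1}-L)\Psi .
\]
Both $W_1\Psi$ and $W_1\xi$ are supported where $A\succeq s/2$. Completing the square there gives
$\av{A^{-1}}_1\ge2\operatorname{Re}\langle\xi,\Psi\rangle-\langle\xi,(A+\overline Z)\xi\rangle$. Expanding the right side yields
\begin{equation}\label{eq:variational}
 \Delta\ge2\operatorname{Re}\av{L\overline ZA^{-1}}-\av{L(A+\overline Z)L}-\av{A^{-1}\overline ZA^{-1}} .
\end{equation}
Let $\E_\sigma$ denote the partial expectation over the labels. The last term vanishes because $\E_\sigma Z=0$.

For the middle term, average over the pointer. The mean of $Y$ is zero. The averaged conjugation by $\ee^{-\ii uX}$ is a depolarizing channel on factor $0$, so it sends $Z$ to $\kappa Z$ for some $|\kappa|\le1$. Since $Z\succeq-s/2$,
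\[
 \av{L(A+\overline Z)L}=\av{L^2(s+\kappa Z)}\le3\av{L^2(s+Z)}=\frac D{12s^2}.
\]

For the first term, consider the linear map $M\mapsto\E_\sigma[LMZ]$ on $m\times m$ matrices. It commutes with unitary conjugation, so it is a combination of $M$ and $\tau(M)\Id$. It sends $\Id$ to $\mu\Id$, where $\mu\coloneqq\av{LZ}=D/(6s)$. Its trace as a linear map is $\E_\sigma[\Tr_0(L)\Tr_0(Z)]=0$. These two conditions force
\[
 \E_\sigma[LMZ]=\mu\,\frac{m^2\tau(M)\Id-M}{m^2-1}.
\]
Consequently $\E_\sigma[L\overline Z]=\mu Q(X)$, where
\[
 Q(X)-\Id=\frac{m^2}{m^2-1}\int_0^1\bigl(\tau(\ee^{-\ii uX})\ee^{\ii uX}-\Id\bigr)\dd u .
\]
The integrand has Frobenius norm at most $2u\norm X_\F$. By \eqref{eq:cutoff}, $\norm{(Q-\Id)^\dagger\Psi}\le\frac43\cdot\frac18=\frac16$. On the support of $\Psi$ we have $3s/4\preceq A\preceq5s/4$, so
\[
 \operatorname{Re}\av{QA^{-1}}\ge\frac4{5s}-\frac16\cdot\frac4{3s}\ge\frac1{2s}.
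\]
The first term of \eqref{eq:variational} is therefore at least $\mu/s=D/(6s^2)$. This proves \eqref{eq:resolvent}.

\paragraph{Feedback.}
Let $\Sigma$ be the sum of the $t$ single-label marginals, conditioned on $u$ and on the outcome $Y$. Apply \eqref{eq:flow} to $\tau((s+Y)^{-1})$, modified smoothly outside the region $Y\succeq-s/2$, and integrate over $u$. With \eqref{eq:spread} and \eqref{eq:resolvent}, this gives
\[
 \E\Tr\bigl(f(Y)(\Sigma-k\Id)\bigr)=\frac{ms^2}4\Delta\ge\gamma_0t,\qquad\gamma_0\coloneqq\frac1{288C_1}.
\]
On that region $\norm{f(Y)}_\op\le1$, so Taylor's formula gives
\[
 \norm{V^\dagger PV-P-b(f-PfP)}_\op\le2b^2 .
\]
The averages of $P$ and of $PfP$ over the Pauli strings are multiples of $\Id$. The matrix $\Sigma-k\Id$ is traceless and has trace norm at most $2t$. Since $P$ has eigenvalues $\pm1$, the choice $b\coloneqq\gamma_0/8$ gives
\[
 \E\sum_a|n_a-k|\ge\E\Tr\bigl(V^\dagger PV(\Sigma-k\Id)\bigr)\ge b\gamma_0t-4b^2t=\frac{\gamma_0^2t}{16}.
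\]
Finally, $\sum_a|n_a-k|\le2t$ always. Restoring $\varphi_0$ changes the expectation by at most $4t\ee^{-cC_1^2}$, which is below $\gamma_0^2t/64$ for large $C_1$. Rounding $u$, the pointer, and $f$ has a negligible effect. Thus $\gamma\coloneqq\gamma_0^2/32$ works, also for the discretized procedure.
\end{proof}

\subsection{Random sets of bunches have few rows}

The next lemma supplies the hypothesis of Lemma~\ref{lem:gain}. It does not assume independent samples, so it applies after any history of earlier rounds.

\begin{lemma}[Few rows]\label{lem:rows}
Consider a bunched unit vector whose samples are supported on $\cV_{r,n}$, and a pool of $R\ge64r$ of its bunches, each of size at most $2k$, where $k\ge1$. Choose $m$ of them uniformly, where $m$ is even and $256k\le m\le R$. With probability at least $1/2$, the $t$ chosen samples have weight at least $1/2$ on $\cV_{m/2,t}$.
\end{lemma}

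\begin{proof}
Let the pool contain $p\le2kR$ samples, and let $\mathcal A_q$ be the sum of $A_S$ over its $q$-element subsets. For $|S|=q-1$ and $j\notin S$, a coset decomposition gives
\[
 A_{S\cup\{j\}}=\frac1qA_S\Bigl(\Id-\sum_{i\in S}F_{ij}\Bigr)A_S .
\]
Sum over $j$ using (F1), and then over $S$. On $\cV_{r,n}$ this gives $q\mathcal A_q\preceq\frac{p+qr}q\mathcal A_{q-1}$, and hence
$\mathcal A_q\preceq(p+qr)^q/(q!)^2$.

If $S$ meets some bunch twice, then $A_S$ annihilates our vector. Otherwise $S$ lies among the chosen samples with probability at most $(m/R)^q$. Take $q=m/2$. By (F3), the expected weight on diagrams with at least $q$ rows is at most
\[
 \Bigl(\frac mR\Bigr)^q\frac{(p+qr)^q}{(q!)^2}
 \le\Bigl(\ee^2\Bigl(\frac{8k}m+\frac{2r}R\Bigr)\Bigr)^q
 \le\Bigl(\frac{\ee^2}{16}\Bigr)^q\le\frac14 .
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{The bunching circuit}

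\begin{proposition}[Bunching]\label{prop:bunch}
Let $\beta\ge v-2$ be admissible, and let $64r\le R\le n$. There is a unitary permutation circuit of cost $n\min\{r,n/R\}^\beta$ with the following property. On every input supported on $\cV_{r,n}$, up to negligible error, it writes a list $\nu$ with $O(R\log n)$ parts and leaves the samples $\nu$-bunched.
\end{proposition}

\begin{proof}
We first describe an \emph{ideal process}, with intermediate measurements and with exact symmetrization and exact calls to \eqref{eq:mass}. It starts from $n$ bunches of size one. Put $\theta\coloneqq\gamma^2/128$. Divide the possible bunch sizes into $O(\log n)$ classes $[k,(1+\theta)k)$, where $k$ is a power of $1+\theta$.

In each round, select the class with the most bunches, and let their number be $R'$. If $R'<R$, do nothing. Otherwise call the round \emph{active}, and let $m$ be the least power of two that is at least $\min\{256k,2r\}$. Then $m<4r\le R'$. Form $\lfloor R'/m\rfloor$ disjoint, uniformly random blocks of $m$ bunches from this class. In each block, apply the labelling isometry, run the unbalancing procedure on the labels, and sort the samples by their measured labels. Discard empty bunches.

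Operations $U^{\otimes t}$ on the labels preserve invariance under simultaneous permutations. The samples are therefore exactly bunched after each round, and they remain supported on $\cV_{r,n}$.

\paragraph{Progress in one block.}
Use the potential $\Phi(\nu)\coloneqq\sum_a\log(1+\nu_a)$. Consider a block with $t$ samples and mean bunch size $\bar k=t/m\ge1$. Its contribution before the round is at least $m\log(1+\bar k)-\theta m$. Let $n_a$ be its new sizes, and put $x_a\coloneqq(n_a-\bar k)/(1+\bar k)$, so that $\sum_ax_a=0$. Using $\log(1+x)\le x-\frac12\min\{x,0\}^2$ and Cauchy--Schwarz, its new contribution is at most
\begin{equation}\label{eq:potential}
 m\log(1+\bar k)-\frac1{2m}\Bigl(\frac1{4\bar k}\sum_a|n_a-\bar k|\Bigr)^2 .
\end{equation}

On the labelled vector, a permutation of the labels acts as the inverse permutation of the samples. The labels and samples of a block thus have the same distribution of Young diagrams, and labelling does not change this distribution. If $m\ge2r$, all these diagrams have at most $m/2$ rows. Otherwise $m\ge256k$, and Lemma~\ref{lem:rows} applies. In either case, the hypothesis of Lemma~\ref{lem:gain} holds with probability at least $1/2$ over the choice of the block. By Jensen's inequality, the term subtracted in \eqref{eq:potential} has mean at least $\gamma^2m/64=2\theta m$. Each block therefore lowers $\Phi$ by at least $\theta m$ in expectation.

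\paragraph{The number of rounds.}
The blocks contain at least $R'/2$ bunches. Since the selected class is the largest, $\Phi=O(R'\log^2n)$. Conditioned on any history, an active round thus multiplies $\Phi$ in expectation by at most $1-\Omega(1/\log^2n)$. Initially $\Phi=n\log2$, and always $\Phi\ge\log2$. The probability of remaining active after $O(\log^3N)$ rounds is consequently negligible. Once the process is inactive, every class has fewer than $R$ bunches.

\paragraph{Cost.}
An active class has $k\le n/R$, so $m=O(\min\{r,n/R\})$ and $m\le512k$. For each such class, provide $\lfloor n/(mk)\rfloor$ slots, each with a pointer and $\lceil2mk\rceil$ label registers. Unused label registers hold a blank symbol, on which all the label unitaries act trivially. The positions of the blanks are measured after symmetrization and ignored thereafter. The samples themselves only undergo permutations computed from the labels.

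Each slot makes two calls to \eqref{eq:mass} in dimension $m+1$ and evaluates one matrix function. Its cost is $(mk+m^2)m^\beta+m^v=O(mk\cdot m^\beta)$. Choosing blocks by random keys and moving the samples have cost $n$. Summing over slots and rounds gives the stated cost.

Finally, defer all measurements, generate the random choices with ancillas, and replace the exact calls by their circuits. This changes the output vector negligibly. The samples are still touched only by controlled swaps.
\end{proof}

\subsection{Completion of the mass production bound}

\begin{lemma}[Lowering the exponent]\label{lem:recursion}
The exponent $w-2$ is admissible.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:dense} with $J=n$ shows that $v-1$ is admissible. Suppose that $\beta\ge v-2$ is admissible, and put
\[
 K\coloneqq d^{(v-1)/(1+\beta)},\qquad R\coloneqq64d+\lceil n/K\rceil,\qquad
 \beta'\coloneqq\frac{\beta(v-1)}{1+\beta}\ge v-2 .
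\]
Let $\mathcal G$ be the circuit of Proposition~\ref{prop:bunch} with $r=d$. If $R>n$, let it simply declare $n$ bunches of size one. Apply $\mathcal G$, then Lemma~\ref{lem:dense} with $J=O(R\log n)$, and then $\mathcal G^\dagger$.

Up to negligible error, the middle step acts as $U^{\otimes n}$, where $U=\ee^{\ii H}$. Since $\mathcal G$ commutes with $U^{\otimes n}$, the composite implements \eqref{eq:mass} and restores all ancillas. The error bound is uniform in $\psi$ and $H$, and $H$ is used only as a control, so it holds in operator norm. The cost is
\[
 nK^\beta+n+(d+n/K)d^{v-1}=O\bigl((n+d^2)d^{\beta'}\bigr).
\]
Thus $\beta'$ is admissible. Since $1/\beta'=(1+1/\beta)/(v-1)$ and $v>2$, the iterates converge to $v-2$. They fall below $w-2$ after a number of steps that depends only on $v$ and $w$. In particular, the depth and the hidden factors remain polylogarithmic.
\end{proof}

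\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Let $\ell$ be a sufficiently large integer of order $\log N$. If $\eta>1/(4\ell)$, Lemma~\ref{lem:recursion} gives the claim. Otherwise we arrange that only about $\eta n$ registers need to enter that circuit.

For $|\vartheta|\le1$, interpolate $x\mapsto\ee^{\ii x\vartheta}$ at the nodes $-\ell,\ldots,\ell$ and evaluate at $\eta$. We have $\prod_{i=-\ell}^\ell|\eta-i|\le\eta(\ell!)^2$ and $(\ell!)^2/(2\ell+1)!\le4^{-\ell}$. Lagrange's formula therefore gives real coefficients with
\[
 \Bigl\lVert\ee^{\ii H}-\sum_{j=-\ell}^\ell c_j\ee^{\ii jH/\eta}\Bigr\rVert_\op=O(4^{-\ell}),\qquad
 |c_j|\le\frac\eta{|\eta-j|}.
\]
In particular, $|c_0|\le1$ and $p\coloneqq\sum_{j\ne0}|c_j|\le4\ell\eta\le1$. Add two cancelling multiples of the identity, also assigned index $0$, to make the absolute coefficients sum to $2$.

On each register, implement this linear combination by oblivious amplitude amplification \cite{BCCKS}. This uses an index ancilla in the state $|c\rangle$ with amplitudes $\sqrt{|c_j|/2}$. It makes three calls to the index-controlled unitary $\operatorname{sgn}(c_j)\ee^{\ii jH/\eta}$ or its inverse, separated by two reflections about $|c\rangle$. The error is $O(4^{-\ell})$ per register.

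Let $Q$ project the ancilla onto nonzero indices. The calls commute with $Q$, and a reflection increases the norm of the $Q$-component by at most $2\norm{Q|c\rangle}=\sqrt{2p}$. Hence the single-register isometry $V$ preceding any call satisfies $V^\dagger QV\preceq13p\,\Id$. For every joint input, the number $n'$ of registers with nonzero index thus obeys
\[
 \E\ee^{n'}\le\bigl(1+13(\ee-1)p\bigr)^n .
\]
Up to negligible error, $n'=O(pn+\log N)$. For each $j\ne0$, route the registers with index $j$ into this many slots, padded with blanks. Apply Lemma~\ref{lem:recursion} and route them back. The total cost is $n+(\eta n+d^2)d^{w-2}$.
\end{proof}

\section{Fast tomography}\label{sec:tomo}

Let $\norm M_{(r)}$ denote the sum of the $r$ largest singular values of $M$. Assume that $\rho$ has rank at most $r$ and that $n\ge64dr$. We give two measurements, each producing a Hermitian matrix $\widetilde\rho$ with
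\begin{equation}\label{eq:kyfan}
 \E\norm{\widetilde\rho-\rho}_{(r)}=O\bigl(\sqrt{dr/n}\bigr).
\end{equation}
We then turn $\widetilde\rho$ into a state.

\subsection{Large rank: one pointer measurement}

Put $\eta\coloneqq\sqrt{dr/n}$. Prepare a $d\times d$ matrix pointer with a centered real Gaussian wavefunction for which each $X_\alpha$ has variance $\eta^2/d$. Each $Y_\alpha$ then has variance $d/(4\eta^2)$. Apply $(\ee^{-\ii X})^{\otimes n}$ to the samples, measure $Y$, and set $\widetilde\rho\coloneqq Y/n$.

\begin{lemma}[Pointer measurement]\label{lem:pointer}
This estimate satisfies \eqref{eq:kyfan}.
\end{lemma}

\begin{proof}
For the analysis, use the offset $C=n\rho$ in \eqref{eq:coupling}, so that the final pointer position is $n(\widetilde\rho-\rho)$. Let $g$ be a mollification of $\norm\cdot_{(r)}$. It is $1$-Lipschitz in trace norm, so $\norm{\nabla g}_\op\le1$. By \eqref{eq:flow},
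\[
 \frac{\mathrm d}{\mathrm du}\av{g(Y)}_u=\sum_{j=1}^n\av{O_j}_u,\qquad
 O_j\coloneqq\nabla g(Y)^{[j]}-\Tr\bigl(\rho\,\nabla g(Y)\bigr).
\]
Omit the factor $\ee^{-\ii uX^{[j]}}$ from $W_u$. Then sample $j$ is in state $\rho$ and independent of the pointer, so $O_j$ has mean zero. The factors of $W_u$ commute, and $\E X^2=\eta^2\Id$. The omission therefore moves a purification of the state by at most $u(\E\Tr\rho X^2)^{1/2}=u\eta$. Since $\norm{O_j}_\op\le2$, we get $|\av{O_j}_u|\le4u\eta$.

Initially $\E\norm Y_\op=O(d/\eta)$ \cite{Ver}. Integrating over $u$ and removing the mollification gives
\[
 \E\norm{\widetilde\rho-\rho}_{(r)}\le O\Bigl(\frac{dr}{\eta n}\Bigr)+2\eta=O(\eta).\qedhere
\]
\end{proof}

\subsection{Small rank: a Gaussian measurement}

Run the ideal process of Proposition~\ref{prop:bunch} with $R=64r$, and let $J$ be the resulting number of bunches. Since $J\le n$ always, $\E J=O(r\log n)$. Apply $\cB_\nu$, measure $G\in\C^{d\times J}$, and set
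\[
 \widetilde\rho\coloneqq\frac{GG^\dagger-J\Id}n .
\]

\begin{lemma}[Gaussian measurement]\label{lem:gaussian}
If $r\log n\le d$, this estimate satisfies \eqref{eq:kyfan}.
\end{lemma}

\begin{proof}
For Hermitian $A$, put $\Lambda_A\coloneqq\sum_jA^{[j]}$, and work in an eigenbasis of $A$. Condition on the record of the bunching process. In \eqref{eq:monomials}, distinct occupation numbers are orthogonal after integration over the phases of the entries. The variables $|G_{ia}|^2$ can thus be generated by measuring the occupation numbers and then drawing independent Gamma variables with mean and variance $k_{ia}+1$. Hence
\[
 \E\Tr(nA\widetilde\rho)=\av{\Lambda_A},\qquad
 \E\bigl(\Tr(nA\widetilde\rho)\bigr)^2=\av{\Lambda_A^2}+\av{\Lambda_{A^2}}+J\Tr A^2 .
\]
The operators on the right commute with permutation circuits. After averaging over the record, we may therefore evaluate them in $\rho^{\otimes n}$. With $E\coloneqq\widetilde\rho-\rho$, this gives
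\begin{equation}\label{eq:variance}
 \E\bigl(\Tr(AE)\bigr)^2\le\frac{2\Tr(\rho A^2)}n+\frac{\E[J]\Tr A^2}{n^2}.
\end{equation}

We now split the error as in \cite{NZ}. Let $\Pi$ be a rank-$r$ projector with $\Pi\rho=\rho$, and put $E_2\coloneqq\Pi^\perp E\Pi^\perp$ and $E_1\coloneqq E-E_2$. The matrix $E_1$ lies in a space with an orthonormal basis of at most $2dr$ Hermitian matrices, whose squares sum to at most $d\Id$. Our hypothesis gives $\E J=O(d)=O(n/r)$. Summing \eqref{eq:variance} over this basis yields $\E\norm{E_1}_\F^2=O(d/n)$.

The samples stay in the range of $\Pi^{\otimes n}$, so \eqref{eq:bargmann} depends on $\Pi^\perp G$ only through its Gaussian factor. Given $J$, the matrix $\Pi^\perp G$ is thus standard complex Gaussian. The usual covariance bound \cite{Ver} gives $\E\norm{E_2}_\op=O((\sqrt{d\E J}+d)/n)$. The claim follows from $\norm E_{(r)}\le\sqrt r\norm{E_1}_\F+r\norm{E_2}_\op$.
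\end{proof}

\subsection{Thresholding the estimate}

\begin{lemma}[Soft thresholding]\label{lem:threshold}
If $\norm{\widetilde\rho-\rho}_{(r)}\le\zeta$, then $S\coloneqq(\widetilde\rho-\frac\zeta r\Id)_+$ satisfies $\norm{S-\rho}_1\le9\zeta$.
\end{lemma}

\begin{proof}
Fewer than $r$ singular values of $E=\widetilde\rho-\rho$ exceed $\zeta/r$. By Weyl's inequalities, $S$ has rank at most $2r$, so $S-\rho$ has rank at most $3r$. The positive part of $\widetilde\rho-S$ has operator norm at most $\zeta/r$. Its negative part is that of $\widetilde\rho$, whose norm $\norm\cdot_{(r)}$ is at most $\zeta$ because $\widetilde\rho\succeq E$. Hence $\norm{S-\rho}_{(r)}\le3\zeta$, and the rank bound gives the claim.
\end{proof}

\subsection{Completion of the tomography bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n\coloneqq\lceil C_0dr/\varepsilon^2\rceil$ and $\zeta\coloneqq\varepsilon/20$. Use the Gaussian measurement if $r\log n\le d$, and the pointer measurement otherwise. For a large universal $C_0$, \eqref{eq:kyfan} and Markov's inequality give $\norm{\widetilde\rho-\rho}_{(r)}\le\zeta/2$ with probability at least $0.9$. This leaves room for rounding. We output $B$ with $BB^\dagger$ negligibly close to the matrix $S$ of Lemma~\ref{lem:threshold}. Normalization at most doubles the trace norm error, so $\norm{\widehat\rho-\rho}_1\le\varepsilon$. It remains to implement each case.

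Suppose $r\log n\le d$. By Lemma~\ref{lem:recursion} and Proposition~\ref{prop:bunch}, bunching has cost $nr^{w-2}$. Except with negligible probability $J=O(r\log n)$, and measuring $G$ has cost $n+dJ$ by Lemma~\ref{lem:dense}. Columns of empty padding bunches are ignored. Put $a\coloneqq J+n\zeta/r\ge1$. The singular value decomposition of $G$ shows that $S=BB^\dagger$ for
\[
 B\coloneqq G\,h(G^\dagger G),\qquad h(x)\coloneqq\Bigl(\frac{(x-a)_+}{n\,(a+(x-a)_+)}\Bigr)^{1/2}.
\]
Computing $B$ has cost $(d+J)J^{v-1}=\tO(dr^{v-1})$, which is $\tO(nr^{w-2})$.

Suppose instead that $d<r\log n$. The pointer satisfies $\E\norm X_\op=O(\eta)$. For a universal $C$, the event $\norm X_\op>C\eta$ thus has probability at most $10^{-4}$. Apply Theorem~\ref{thm:mass} with the norm bound $2C\eta\le\varepsilon$. The exceptional values of $X$ change the state by at most $0.02$ in norm, so the success probability remains above $2/3$. We compute $B\coloneqq S^{1/2}$, and the entries of $\widehat\rho$, at cost $d^v$. The total cost is
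\[
 n+(\varepsilon n+d^2)d^{w-2}.
\]
This is $\tO(nr^{w-2})$ because $d<r\log n$. For $r=d$ it is \eqref{eq:full}. By the definition of cost, both circuits have depth $\polylog(n)$.
\end{proof}

\section{From tomography to matrix multiplication}\label{sec:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Set
\[
 G\coloneqq\frac1{\sqrt{2d}}\begin{pmatrix}U_1\\U_2^\dagger\end{pmatrix},\qquad
 \rho\coloneqq GG^\dagger=\frac1{2d}\begin{pmatrix}\Id&U_1U_2\\(U_1U_2)^\dagger&\Id\end{pmatrix}.
\]
The unit vector $\sum_{i,j}G_{ij}|i\rangle|j\rangle$ purifies $\rho$. Compute the binary tree of partial sums of the numbers $|G_{ij}|^2$. From it we obtain a table of $O(d^2)$ rotation angles and phases. One copy of the vector can be prepared qubit by qubit with $O(\log d)$ lookups in this table \cite{GR}.

The tomography circuit touches $O(T)$ samples. Batching their lookups prepares all of them, with negligible error, in size $\tO(T+d^2)$. Run the circuit, and let $M$ be $2d$ times the upper right block of its estimate. The two off-diagonal blocks of a Hermitian matrix $E$ have equal trace norms, whose sum is at most $\norm E_1$. On success, therefore, $\norm{M-U_1U_2}_1\le\varepsilon d=\varepsilon\norm{U_1U_2}_1$.
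\end{proof}

\section{Discussion}\label{sec:discussion}

The joint measurements needed for optimal tomography can be performed in polylogarithmic depth, with fewer gates than any single-sample protocol has samples. Our bounds are asymptotic. The constants and the powers of logarithms are large, and we assume unrestricted connectivity.

Two gaps remain in the gate complexity. At constant accuracy, a bunching circuit that tolerated approximate matrix products would make tomography equivalent to approximate matrix multiplication. At intermediate accuracy, it would be interesting to replace the term $d^w/\varepsilon$ in \eqref{eq:full} by $d^w$ while keeping the depth. We also have no evidence that the factor $r^{w-2}$ is needed when $r$ is much smaller than $d$.

Our protocols keep all samples in one coherent computation. It is natural to ask for the best gate count at the optimal sample rate of \cite{NZ} for each limit $t$ on the size of a joint measurement. Since the bunching circuit works on arbitrary inputs, it may also replace the Schur transform in other collective protocols.

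\appendix
\section{Finite precision}\label{app:precision}

\subsection{Matrix arithmetic}\label{app:arith}

The exponent $\omega$ is the same over $\mathbb Q$ and $\C$ \cite[Ch.~15]{BCS}. Fix a rational bilinear algorithm whose recursion has exponent at most $v$, and clear its denominators. It multiplies $m\times m$ integer matrices exactly in $O(\log m)$ layers, using $O(m^v)$ operations on integers with $O(\log m)$ extra bits. Rectangular products are tiled by square ones.

To compute $\ee^{\ii H}$, apply a Taylor polynomial to $2^{-j}H$ and square $j=O(\log N)$ times. If $N^{-c}\Id\preceq H\preceq\Id$, the iteration $M\leftarrow M(3\Id-HM^2)/2$ from $M=\Id$ approximates $H^{-1/2}$ negligibly well in $O(\log N)$ steps. Indeed, an eigenvalue $z$ of $HM^2$ becomes $z(3-z)^2/4$. It grows geometrically while $z\le1/2$ and then converges quadratically to one. After scaling, this gives inverses. It gives square roots through $H(H+\zeta\Id)^{-1/2}$ with negligible $\zeta>0$, and positive parts through $H_+=(H+\sqrt{H^2})/2$.

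Each computation consists of $\polylog N$ matrix additions and multiplications with intermediate norms $\poly(N)$. Rounding errors grow by at most $\exp(\polylog N)$, so $\polylog N$ bits suffice.

\subsection{Discretizing real registers}\label{app:grid}

We use the following result of Jain et al.\ \cite[Section~1.1 and Theorem~2]{JISBJ}. For every $N'$ and $\delta>0$, there is a power of two $Q$ with $N'\le Q\le\poly(N',1/\delta)$ and a circuit of $\polylog(N'/\delta)$ gates that implements
\[
 |k\rangle\longmapsto\sqrt h\sum_{j=-Q/2}^{Q/2-1}\mathsf h_k(jh)|j\rangle,\qquad h\coloneqq\sqrt{2\pi/Q},
\]
within error $\delta$ on superpositions of $k<N'$. Their sign convention $(-1)^k$ is removed by one gate. Taking $N'$ to be a large power of $N$ makes $h$ negligible.

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
In each register, let $\iota$ send $|j\rangle$ to the normalized indicator of the interval of length $h$ centered at $jh$. A discrete unitary $W$ induces the contraction $\iota W\iota^\dagger$. By a telescoping sum, it suffices to compare this contraction with the exact operation on the exact intermediate state $\Psi$.

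Put $L\coloneqq h^{-1/4}$. The bounds on $x_i\Psi$ show that restricting all positions to $[-L,L]$ changes $\Psi$ by at most $\poly(N)/L$. The bounds on $\partial_i\Psi$ give the same statement for momenta. By the Poincar\'e inequality on each interval, they also show that $\norm{\Psi-\iota\iota^\dagger\Psi}$ is negligible.

For (i), the sampled Hermite function differs from $\mathsf h_k$ by $O(h\norm{\mathsf h_k'})$ plus a negligible tail.

For (ii), the centered discrete Fourier transform induces the kernel $(2\pi)^{-1/2}\ee^{-\ii[x][y]}$, where brackets denote rounding to the grid. On $[-L,L]^2$ it differs from the exact kernel by $O(Lh)$. The two operators, compressed to $[-L,L]$, therefore differ by $O(L^2h)$ in norm. The part of the discrete output in $[-L,L]$ is thus negligibly far from the exact output, which is a unit vector. Since the discrete operator is a contraction, the remaining part is negligible too.

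For (iii), compute the shift to within one grid step. On positions bounded by $L$ there is no overflow, because the grid has length $2\pi/h$. For each fixed $x$, the discrete and exact shears translate $y$ by vectors that differ by at most $\poly(N)h$. The resulting error is at most $\poly(N)h\norm{\nabla_y\Psi}$.

For (iv), the Lipschitz bound gives error $\poly(N)h$. All of these errors are negligible when $Q$ is a sufficiently large power of $N$.
\end{proof}

\end{document}
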